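\documentclass[a4paper,10pt]{article}
\usepackage[margin=32mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\dd}{{\rm d}}
\newcommand{\E}{{\rm E}}
\newcommand{\given}{\,|\,}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Leb}{{\rm Leb}}
\newcommand{\eps}{\varepsilon}

\title{A hidden random walk behind kernel density predictives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drawing from a kernel density estimate, and refitting it after every draw, produces predictive distributions that converge weakly almost surely. We give a short proof of this theorem. The draws are coupled with a convergent random walk whose position at time $n$, given the first $n$ draws, is uniformly distributed among them. The limit of the predictives is the conditional distribution of the endpoint of the walk, and convergence follows from L\'evy's upward theorem. No tightness argument, almost supermartingale or characteristic function is needed. As complements, we show that a logarithmic moment of the kernel is necessary and sufficient for convergence. For kernels with a finite first moment and bandwidths $cn^{-a}$, we also show that convergence holds in total variation when $a<1$, and that the limit is singular when $a\geq1$.
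\end{abstract}

\section{Introduction}\label{sec:intro}
In predictive Bayesian inference, a posterior is obtained by extending the observed sample indefinitely, one simulated observation at a time \citep{fong2023}. A natural rule for simulating $Y_{n+1}$ from $Y_1,\ldots,Y_n$ is to draw it from the kernel density estimate
\begin{equation}
\alpha_n(\dd y)=f_n(y)\,\dd y,\qquad f_n(y)=\frac1{nh_n}\sum_{i=1}^nK\Big(\frac{y-Y_i}{h_n}\Big),\qquad h_n=cn^{-a},
\label{eq:kde}
\end{equation}
where $K$ is a probability density on the real line and $a,c>0$. For this to define a posterior, there should be a random probability measure $\alpha$ to which $\alpha_n$ converges weakly with probability one, written $\alpha_n\Rightarrow\alpha$ a.s. The main convergence theorem of \citet[Theorem~2.1]{christensen2026} says that such an $\alpha$ exists whenever $K$ has mean zero and finite variance.

There are two approaches to this theorem in the literature. \citet{christensen2026} expand a smooth test function to second order and apply the almost supermartingale theorem of \citet{robbins1971}. They obtain the limiting measure from two criteria of \citet{berti2006}, which they adapt to smooth test functions in three lemmas. \citet{hilbert2026}, slightly earlier and assuming only a first moment, proves tightness with a martingale built from a dominating process. He then treats the characteristic functions with a second martingale, normalised by an infinite product. The shortest proof we know of is in the joint revision of these two papers \citep[Theorem~2.1]{joint2026}. It follows the first approach with a first-order expansion, and still relies on the Robbins--Siegmund theorem, the work of \citet{berti2006} and the reduction to smooth test functions. All these proofs first establish the convergence of certain integrals, and must then show that the limits come from a probability measure.

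In this paper we write down the limit first. We construct a random walk $(X_n)$ with independent, summable steps such that, given $Y_1,\ldots,Y_n$, the point $X_n$ is a uniform draw from them. One identity verifies the construction. With $X=\lim_nX_n$, the limit of the predictives is
\begin{equation}
\alpha(\cdot)=\Pr(X\in\cdot\given Y_1,Y_2,\ldots),
\label{eq:limit}
\end{equation}
which is a probability measure by definition. The construction is a form of the spine method for branching processes \citep{lyons1995}, used for search trees by \citet{chauvin2005}. The rule that keeps $X_n$ uniform is that of reservoir sampling \citep[see][]{vitter1985}. For urns viewed as branching walks on random recursive trees, see \citet{mailler2017}. The classical independence of the ancestor indicators in such trees, which play the role of our coins $B_n$ below, is used by \citet[Sect.~4.1]{joint2026} to describe the mean of $\alpha$ once its existence is known. Our contribution is to construct the walk jointly with the data, so that it proves existence.

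Section~\ref{sec:weak} contains the whole proof. The rest of the paper consists of complements, on which that proof does not depend. In Section~\ref{sec:ac} we give a short proof of the other theorem of \citet{christensen2026}, that $\alpha$ has a density, without their restriction to Gaussian kernels, and we answer their question about total variation convergence. Section~\ref{sec:intrinsic} treats resampling that starts from an observed sample. Two complementary propositions are proved in the appendix.

\section{Resampling from kernel density predictives}\label{sec:resampling}
Let $Y_1$ have an arbitrary distribution $\alpha_0$, put $\calG_n=\sigma(Y_1,\ldots,Y_n)$, and suppose that
\begin{equation}
Y_{n+1}\given\calG_n\sim\alpha_n,\quad n\geq1,
\label{eq:scheme}
\end{equation}
with $\alpha_n$ as in~\eqref{eq:kde}. This determines the distribution of $Y=(Y_1,Y_2,\ldots)$. We write $\PP_n=n^{-1}\sum_{i=1}^n\delta_{Y_i}$ for the empirical measure and $\kappa=\int|z|K(z)\,\dd z$. Adding $h_nZ$ to a draw from $\PP_n$, with $Z\sim K$ independent, gives a draw from $\alpha_n$.

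\subsection{Almost sure weak convergence}\label{sec:weak}
We use two textbook facts \citep[Theorems~6.3 and~7.23]{kallenberg2002}. First, a real random variable has a conditional distribution given $Y$, which is a probability measure depending measurably on $Y$. Second, L\'evy's upward theorem says that $\E\,\{\xi\given\calG_n\}\to\E\,\{\xi\given Y\}$ a.s.\ for every bounded random variable $\xi$.

\begin{thm}\label{thm:weak}
Let $(Y_n)$ satisfy~\eqref{eq:scheme}, with any $a,c>0$, and suppose that $\kappa<\infty$. Then $\alpha_n\Rightarrow\alpha$ a.s.\ for some random probability measure $\alpha$.
\end{thm}

\begin{proof}
The measure $\alpha$ will be a measurable function of $Y$, so we may work with any sequence having the distribution of $Y$.

\emph{The coupling.} Take $Y_1\sim\alpha_0$ and, for $n\geq1$, variables $Z_n\sim K$, $U_n$ uniform on $\{1,\ldots,n\}$ and $B_n\sim{\rm Bernoulli}(1/(n+1))$, all independent. Set $X_1=Y_1$ and
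\begin{equation}
X_{n+1}=X_n+B_nh_nZ_n,\qquad
Y_{n+1}=\begin{cases}X_{n+1}&\text{if }B_n=1,\\ Y_{U_n}+h_nZ_n&\text{if }B_n=0.\end{cases}
\label{eq:coupling}
\end{equation}
As before, $\calG_n$ is generated by $Y_1,\ldots,Y_n$ alone. We show by induction that $X_n\given\calG_n\sim\PP_n$, which is clear for $n=1$. If it holds for $n$, then, given $\calG_n$, both $X_n+h_nZ_n$ and $Y_{U_n}+h_nZ_n$ have distribution $\alpha_n$, and the latter is independent of $X_n$. Splitting according to $B_n$ gives
\begin{equation}
\Pr(Y_{n+1}\in\dd y,\,X_{n+1}\in\dd x\given\calG_n)
=\alpha_n(\dd y)\Big\{\frac{1}{n+1}\,\delta_y(\dd x)+\frac{n}{n+1}\,\PP_n(\dd x)\Big\}.
\notag
\end{equation}
The first factor shows that~\eqref{eq:scheme} holds. The second, at $y=Y_{n+1}$, is $\PP_{n+1}$, which completes the induction.

\emph{The limit.} Since $a>0$,
\begin{equation}
r_n:=\E\sum_{k\geq n}B_kh_k|Z_k|=\kappa\sum_{k\geq n}\frac{h_k}{k+1}
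\label{eq:tail}
\end{equation}
is finite and tends to zero. Hence $X=\lim_nX_n$ exists a.s., and $X=X_n+R_n$ with $R_n=\sum_{k\geq n}B_kh_kZ_k$. Define $\alpha$ by~\eqref{eq:limit}. Let $g$ be bounded with Lipschitz constant $\lambda$. As $(Z_n,R_n)$ is independent of $\calG_n$,
\begin{equation}
\begin{split}
\Big|\int g\,\dd\alpha_n-\E\,\{g(X)\given\calG_n\}\Big|
&=\big|\E\,\{g(X_n+h_nZ_n)-g(X_n+R_n)\given\calG_n\}\big|\\
&\leq\lambda(\kappa h_n+r_n)\to0.
\end{split}
\label{eq:compare}
\end{equation}
By L\'evy's theorem, therefore, $\int g\,\dd\alpha_n\to\E\,\{g(X)\given Y\}=\int g\,\dd\alpha$ a.s. Outside one null set, this holds for all the countably many $g$ that equal $1$ on $(-\infty,p]$, equal $0$ on $[q,\infty)$ and are linear on $[p,q]$, with $p<q$ rational. Squeezing the indicator of $(-\infty,x]$ between such functions gives $\alpha_n(-\infty,x]\to\alpha(-\infty,x]$ whenever $\alpha\{x\}=0$, that is, $\alpha_n\Rightarrow\alpha$.
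\end{proof}

A kernel with finite variance has $\kappa<\infty$, so Theorem~\ref{thm:weak} contains Theorem~2.1 of \citet{christensen2026}. The coupling itself uses no moments, and it also identifies the exact condition on the kernel. The details are in Appendix~\ref{app:log}.

\begin{prop}\label{prop:log}
There is a random probability measure $\alpha$ with $\alpha_n\Rightarrow\alpha$ a.s.\ if and only if $\int\log(1+|z|)K(z)\,\dd z<\infty$.
\end{prop}

The walk also explains the martingale in the second of the earlier approaches. Write $\widehat\nu(t)=\int e^{ity}\,\nu(\dd y)$ for a measure $\nu$, and similarly for a density. Since $R_n$ is independent of $(X_n,Y_1,\ldots,Y_n)$,
\begin{equation}
\E\,\{\widehat\alpha(t)\given\calG_n\}=\E\,\{e^{itX}\given\calG_n\}=\widehat\PP_n(t)\rho_n(t),\qquad
\rho_n(t)=\prod_{k\geq n}\Big\{1-\frac{1-\widehat K(h_kt)}{k+1}\Big\}.
\label{eq:hilbert}
\end{equation}
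The product $\widehat\PP_n(t)\rho_n(t)$ is the martingale of \citet[Sect.~3.4]{hilbert2026}.

\subsection{Absolute continuity of the limit}\label{sec:ac}
Theorem~2.3 of \citet{christensen2026} states that $\alpha$ has a density when $K$ is Gaussian, and the authors conjecture that other kernels behave in the same way. Their statement does not restrict $a$, but their argument assumes $a<1$, and Proposition~\ref{prop:dichotomy} below shows that this restriction is necessary. \citet[Theorem~2.7]{joint2026} use the recursive tree to prove the result for $a<1$ and bounded, symmetric, unimodal kernels with $\kappa<\infty$. No condition on the shape of $K$ is needed. Like them, we show that $\widehat\alpha$ is square integrable, but we do so by a scalar recursion. Related second-moment calculations for urns with identically distributed steps appear in \citet{janson2018}.

\begin{thm}\label{thm:ac}
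If $\kappa<\infty$ and $0<a<1$, then a.s.\ $\alpha$ has a square integrable density $f$.
\end{thm}

\begin{proof}
By the Riemann--Lebesgue lemma there is $T>0$ such that $|\widehat K(u)|\leq1/4$ for $|u|\geq T$. Fix $t$ with $|t|\geq T/c$ and let $N=\lfloor(c|t|/T)^{1/a}\rfloor$, so that $h_n|t|\geq T$ for $n\leq N$. Put $S_n=\sum_{j=1}^ne^{itY_j}$ and $s_n=\E\,|S_n|^2$. As $\E\,\{e^{itY_{n+1}}\given\calG_n\}=\widehat\alpha_n(t)=\widehat K(h_nt)S_n/n$, expanding the square gives
\begin{equation}
s_{n+1}=\Big\{1+\frac2n\,{\rm Re}\,\widehat K(h_nt)\Big\}s_n+1,\qquad s_1=1.
\notag
\end{equation}
For $n\leq N$ the factor in braces is at most $1+1/(2n)$, so $s_N\leq2N$ by induction. For every $n$ it is at most $(n+1)^2/n^2$, so $s_{n+1}/(n+1)^2\leq s_n/n^2+1/(n+1)^2$. By bounded convergence,
\begin{equation}
\E\,|\widehat\alpha(t)|^2\leq\limsup_n\frac{s_n}{n^2}\leq\frac2N+\sum_{n>N}\frac1{n^2}\leq\frac3N\leq6\Big(\frac{T}{c|t|}\Big)^{1/a}.
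\notag
\end{equation}
Since $1/a>1$ and $|\widehat\alpha|\leq1$, Tonelli's theorem gives $\widehat\alpha\in L^2$ a.s. By Plancherel's theorem, a probability measure with characteristic function in $L^2$ has a density in $L^2$.
\end{proof}

\citet{christensen2026} ask whether $\alpha_n\to\alpha$ in total variation. \citet[Theorem~2.8]{joint2026} prove this, along with uniform convergence of the densities, for $a<1/2$ and a class of smooth kernels, and leave the other cases open. The following answer is proved in Appendix~\ref{app:dichotomy}.

\begin{prop}\label{prop:dichotomy}
Suppose that $\kappa<\infty$.
\begin{enumerate}
\item[{\rm(i)}] If $0<a<1$, then $\int|f_n(y)-f(y)|\,\dd y\to0$ a.s.
\item[{\rm(ii)}] If $a\geq1$, then $\alpha$ is a.s.\ singular with respect to Lebesgue measure. In particular, $\alpha_n$ does not converge in total variation.
\end{enumerate}
\end{prop}

\section{Observed data and intrinsic predictives}\label{sec:intrinsic}
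In applications the kernel estimate is computed from an observed sample $y_1,\ldots,y_m$ together with the simulated values. \citet[Sect.~3]{christensen2026} call the resulting predictives \emph{intrinsic}. If the observed and simulated values are numbered consecutively, this amounts to setting $Y_i=y_i$ for $i\leq m$ and imposing~\eqref{eq:scheme} for $n\geq m$ only. The next result contains their Corollary~3.2.

\begin{cor}
Theorems~\ref{thm:weak} and~\ref{thm:ac} and Propositions~\ref{prop:log} and~\ref{prop:dichotomy} hold for the intrinsic predictives.
\end{cor}

\begin{proof}
Start~\eqref{eq:coupling} at time $m$ from $X_m=y_I$, where $I$ is uniform on $\{1,\ldots,m\}$ and independent of all the $Z_n$, $U_n$ and $B_n$. Then $X_m\given\calG_m\sim\PP_m$, which starts the induction, and all the proofs apply with time restricted to $n\geq m$. The only other change is in the constants of Theorem~\ref{thm:ac}. There we take $|t|\geq T/h_m$, so that $N\geq m$. Starting from $s_m\leq m^2$, the induction gives $s_N\leq2mN$, and hence $\E\,|\widehat\alpha(t)|^2\leq(2m+1)/N$.
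\end{proof}

\appendix
\section{Proofs of the complementary results}
We work with the construction~\eqref{eq:coupling}, and use the integral comparison
\begin{equation}
\sum_{k\geq n}\frac{k^{-a}}{k+1}\leq\Big(1+\frac1a\Big)n^{-a}.
\label{eq:sum}
\end{equation}

\subsection{Proof of Proposition~\ref{prop:log}}\label{app:log}
\begin{proof}
Let $Z\sim K$ and $\tau=(c|Z|)^{1/a}$, so that $h_n|Z|=(\tau/n)^a$. Then
\begin{align*}
\sum_n\Pr(B_nh_n|Z_n|>1)&=\E\sum_{n<\tau}\frac1{n+1},\\
\sum_n\E\min(1,B_nh_n|Z_n|)&=\E\sum_{n<\tau}\frac1{n+1}+\E\sum_{n\geq\tau}\frac{(\tau/n)^a}{n+1}.
\end{align*}
The last term is at most $1+1/a$ by~\eqref{eq:sum}, and $\sum_{n<\tau}1/(n+1)$ differs from $\log(1+\tau)$ by a bounded amount. So each series on the left is finite if and only if $\E\log(1+|Z|)<\infty$.

If this moment is finite, the second series shows that $\sum_nB_nh_nZ_n$ converges absolutely a.s., so $X$ exists and $R_n\to0$ a.s. The proof of Theorem~\ref{thm:weak} then applies with the bound in~\eqref{eq:compare} replaced by $\E\min(2\sup|g|,\lambda|h_nZ_n-R_n|)$, which tends to zero.

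Conversely, suppose that $\alpha_n\Rightarrow\alpha$ a.s. The distribution of $X_n+h_nZ_n$ is $\E\,\alpha_n$, which converges weakly to $\E\,\alpha$. As $h_nZ_n\to0$ in probability, $X_n$ converges in distribution. A series of independent random variables that converges in distribution converges a.s.\ \citep[Theorem~4.18]{kallenberg2002}. Thus $B_nh_nZ_n\to0$ a.s., and the first series is finite by the second Borel--Cantelli lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dichotomy}}\label{app:dichotomy}
Put $C=\kappa(1+1/a)$. By~\eqref{eq:tail} and~\eqref{eq:sum}, $\E\,|R_n|\leq r_n\leq Ch_n$.

\begin{proof}[Proof of part (i)]
Let $D(t)=\sup_n|\widehat\PP_n(t)\rho_n(t)|$. By~\eqref{eq:hilbert} and Doob's $L^2$ inequality, $\E\,D(t)^2\leq4\,\E\,|\widehat\alpha(t)|^2$, which is integrable by the proof of Theorem~\ref{thm:ac}. So $D\in L^2$ a.s. We have $|1-\widehat K(u)|\leq\min(2,\kappa|u|)$, and $|1-w|\geq e^{-2|w|}$ for $|w|\leq1/2$. Hence
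\begin{equation}
|\rho_n(t)|\geq e^{-2r_n|t|}\geq e^{-2Ch_n|t|},\quad n\geq3.
\label{eq:rho}
\end{equation}
Fix an outcome for which $\alpha_n\Rightarrow\alpha$ and $f,D\in L^2$, and let $\eps>0$. Convolving $K$ with a narrow Fej\'er kernel gives a probability density $J$ with $\|J-K\|_1\leq\eps$ and with $\widehat J$ supported in some interval $[-L,L]$. Let $g_n$ be the density in~\eqref{eq:kde} computed from the same $Y_1,\ldots,Y_n$, with $J$ in place of $K$. Then $\|f_n-g_n\|_1\leq\eps$ and $\widehat g_n(t)=\widehat\PP_n(t)\widehat J(h_nt)$.

By~\eqref{eq:rho}, $|\widehat g_n|\leq e^{2CL}D$ for $n\geq3$. Also $\widehat g_n(t)\to\widehat\alpha(t)$ for every $t$, because $\widehat\PP_n(t)\widehat K(h_nt)\to\widehat\alpha(t)$ while $\widehat K(h_nt)$ and $\widehat J(h_nt)$ tend to one. Dominated convergence and Plancherel's theorem give $g_n\to f$ in $L^2$, hence in measure. Both are probability densities, so $\|g_n-f\|_1=2\int(f-g_n)^+\to0$ by dominated convergence. Therefore $\limsup_n\|f_n-f\|_1\leq\eps$.
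\end{proof}

\begin{proof}[Proof of part (ii)]
For $L>0$ define
\begin{equation}
N_n^L(x)=\#\{i\leq n\colon|Y_i-x|\leq Lh_n\},\qquad A_n=\{x\colon N_n^L(x)\geq1\}.
\notag
\end{equation}
Since $X_n$ is one of $Y_1,\ldots,Y_n$, we have $\E\,\alpha(A_n^c)=\Pr(X\notin A_n)\leq\Pr(|R_n|>Lh_n)\leq C/L$. Let $\alpha^{\rm ac}$ be the absolutely continuous part of $\alpha$. It suffices to prove that, for each $L$,
\begin{equation}
\alpha^{\rm ac}(A_n)\to0\quad\text{a.s.}
\label{eq:goal}
\end{equation}
Indeed, the mass of $\alpha^{\rm ac}$ is then at most $\liminf_n\alpha(A_n^c)$, whose expectation is at most $C/L$ by Fatou's lemma, and we may let $L\to\infty$ through the integers. For $a>1$, \eqref{eq:goal} holds because $\Leb(A_n)\leq2Lnh_n\to0$. Suppose from now on that $a=1$, so $h_n=c/n$.

We first show that, for every $L$,
\begin{equation}
\text{a.s.,}\quad\sup_nN_n^L(x)<\infty\quad\text{for Lebesgue almost every }x.
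\label{eq:bounded}
\end{equation}
Fix an integer $\ell\geq1$ and put $b=2L+2C$. Call a pair $(n,i)$ with $i\leq n$ \emph{crowded} if $N_n^{2L}(Y_i)\geq\ell$, and let $I_{n,i}=[Y_i-bh_n,Y_i+bh_n]$. The intervals of the crowded pairs cover $\{x\colon\sup_nN_n^L(x)\geq\ell\}$. On the event that $(n,i)$ is crowded,
\begin{equation}
\Pr(X\in I_{n,i}\given\calG_n)\geq\frac\ell n\Pr(|R_n|\leq2Ch_n)\geq\frac{\ell}{2n}=\frac{\ell}{4bc}\,\Leb(I_{n,i}).
\label{eq:crowded}
\end{equation}
As in Vitali's covering lemma, go through the crowded pairs in lexicographic order, keeping an interval if it is disjoint from all those kept before. The event that $I_{n,i}$ is kept belongs to $\calG_n$, and $X$ lies in at most one kept interval. By~\eqref{eq:crowded}, the expected total length of the kept intervals is therefore at most $4bc/\ell$. The lengths are nonincreasing in our order, so the kept intervals, tripled about their centres, cover the intervals of all crowded pairs. Thus $\E\,\Leb\{x\colon\sup_nN_n^L(x)\geq\ell\}\leq12bc/\ell$, and~\eqref{eq:bounded} follows on letting $\ell\to\infty$.

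Now fix $x$ and put $L'=2L+4\kappa$. If $x\in A_n$, choose the first $i\leq n$ with $|Y_i-x|\leq Lh_n$. For $n\leq k<2n$, the conditional probability given $\calG_k$ that $|Y_{k+1}-Y_i|\leq2\kappa h_n$ is at least $k^{-1}\Pr(|Z_k|\leq2\kappa)\geq1/(4n)$, by~\eqref{eq:scheme}. Each such $Y_{k+1}$ is within $L'h_{2n}$ of $x$. So, given $\calG_n$ and on $\{x\in A_n\}$, the count $N_{2n}^{L'}(x)$ stochastically dominates a ${\rm Binomial}(n,1/(4n))$ variable, whose distribution tends to ${\rm Poisson}(1/4)$. With $H_\ell=\{\sup_kN_k^{L'}(x)\geq\ell\}$, there is thus a constant $p_\ell>0$ such that, for all large $n$,
\begin{equation}
\Pr(H_\ell\given\calG_n)\geq p_\ell\quad\text{on }\{x\in A_n\}.
\notag
\end{equation}
By L\'evy's theorem, the left side converges a.s.\ to the indicator of $H_\ell$. Consequently, a.s., if $x\in A_n$ infinitely often then $\sup_kN_k^{L'}(x)=\infty$. Fubini's theorem and~\eqref{eq:bounded}, applied with $L'$, now show that a.s.\ almost every $x$ lies in only finitely many $A_n$. Dominated convergence gives~\eqref{eq:goal}.
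\end{proof}

\begin{thebibliography}{99}

\bibitem[Berti et~al.(2006)]{berti2006}
Berti, P., Pratelli, L., and Rigo, P. (2006). Almost sure weak convergence of random probability measures. \emph{Stochastics}, 78:91--97.

\bibitem[Chauvin et~al.(2005)]{chauvin2005}
Chauvin, B., Klein, T., Marckert, J.-F., and Rouault, A. (2005). Martingales and profile of binary search trees. \emph{Electronic Journal of Probability}, 10:420--435.

\bibitem[Christensen et~al.(2026)]{christensen2026}
Christensen, D., Svardal, T., R{\o}nneberg, L., and Stoltenberg, E.~A. (2026). Posterior uncertainty for kernel density estimates. arXiv:2607.03927, version of July 2026.

\bibitem[Fong et~al.(2023)]{fong2023}
Fong, E., Holmes, C., and Walker, S.~G. (2023). Martingale posterior distributions. \emph{Journal of the Royal Statistical Society, Series B}, 85:1357--1391.

\bibitem[Hilbert(2026)]{hilbert2026}
Hilbert, T. (2026). Predictive inference via kernel density estimates. arXiv:2605.14008.

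\bibitem[Hilbert et~al.(2026)]{joint2026}
Hilbert, T., Christensen, D., Svardal, T., R{\o}nneberg, L., and Stoltenberg, E.~A. (2026). Posterior uncertainty for kernel density estimates via predictive inference. arXiv:2607.03927, revised version.

\bibitem[Janson(2018)]{janson2018}
Janson, S. (2018). A.s.\ convergence for infinite colour P\'olya urns associated with random walks. arXiv:1803.04207.

\bibitem[Kallenberg(2002)]{kallenberg2002}
Kallenberg, O. (2002). \emph{Foundations of Modern Probability}. Springer, 2nd edition.

\bibitem[Lyons et~al.(1995)]{lyons1995}
Lyons, R., Pemantle, R., and Peres, Y. (1995). Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. \emph{The Annals of Probability}, 23:1125--1138.

\bibitem[Mailler and Marckert(2017)]{mailler2017}
Mailler, C. and Marckert, J.-F. (2017). Measure-valued P\'olya urn processes. \emph{Electronic Journal of Probability}, 22. arXiv:1610.09057.

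\bibitem[Robbins and Siegmund(1971)]{robbins1971}
Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, pages 233--257. Academic Press.

\bibitem[Vitter(1985)]{vitter1985}
Vitter, J.~S. (1985). Random sampling with a reservoir. \emph{ACM Transactions on Mathematical Software}, 11:37--57.

\end{thebibliography}
\end{document}
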